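# Sharp Convexity and Local Minima of PAC-Bayes Objectives with Laplace Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayes bounds with isotropic Laplace priors and posteriors yield learning objectives in a mean and a scale. Noy and Crammer eliminated the scale and proved that, where all margins are non-negative, the objective is convex on the unit cube and becomes convex after adding $\frac12\|\mu\|^2$. We give the optimal data-independent form of both statements in every dimension. We then drop the restriction on the norm of the mean. For $m$ examples in dimension $d$ with loss weight $c$, let $N=cm/\sqrt{2\pi e}$. The stationary point is unique if $N\le(1-o(1))\log d$. Every stationary point is within $O_\varepsilon(N^4/d^3)$ of the optimum if $N\le(1-\varepsilon)d$. Local minima can be arbitrarily bad if $N\ge(1+\varepsilon)d$. These results concern the exact loss on the cone of non-negative margins. For the linearly extended loss they hold on the whole space and for arbitrary data, with $N^2/d$ in place of $N^4/d^3$. Our lower bounds, proved for large $d$, even $m$ and $c\le1$, show that both thresholds have the right leading constant and that both rates are tight between them.

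## 1 Introduction

A PAC-Bayes bound controls the risk of a randomized classifier by its training error and its divergence from a prior. Minimizing the bound is therefore a learning method [2, 5]. The objective is usually not convex, so a local search may return a weaker guarantee than the bound allows.

Noy and Crammer [8] studied this problem for linear classifiers with Laplace distributions. Their objective is convex in the normalized mean $\mu$ and in the scale separately, as long as all margins are non-negative [8, Theorem 4]. Their result on optimizing both parameters [8, Theorem 6] concerns the objective $\Phi$ obtained by substituting the best scale. On the same domain, it states that $\Phi+\frac12\|\mu\|^2$ is strictly convex and that $\Phi$ is convex where $\|\mu\|_\infty\le1$. Their proof allows $1.146$ in place of $1$. The theorem does not say when the minimizer lies in this cube, or whether there are other local minima outside it.

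We improve the theorem in two steps. First, we make both of its parts optimal (Theorem 1). The cube is replaced by a larger convex body, which extends beyond $\log(d+1)$ along each axis. The added quadratic is reduced by a factor of almost ten.

Second, we determine how suboptimal a local minimum can be when the norm of $\mu$ is unrestricted (Theorems 4 and 5). With $N=cm/\sqrt{2\pi e}$, the worst case over samples is as follows.

| Regime | Exact loss, non-negative margins | Linearly extended loss, all of $\mathbb R^d$ |
|---|---|---|
| $N\le(1-\varepsilon)\log d$ | $0$ | $0$ |
| $(1+\varepsilon)\log d\le N\le(1-\varepsilon)d$ | $\Theta_\varepsilon(N^4/d^3)$ | $\Theta_\varepsilon(N^2/d)$ |
| $N\ge(1+\varepsilon)d$ | unbounded | unbounded |

Here $\varepsilon\in(0,1)$ is fixed and $d$ is large. The lower bounds assume that $m$ is even and $c\le1$.

**Related work.** The closest result we know is [8, Theorem 6]. The objective, its Hessian and the linear extension of the loss are all taken from that paper. Germain et al. [5] minimize the corresponding non-convex objectives for Gaussian posteriors. Thiemann et al. [9] give sufficient conditions for quasiconvexity of a different PAC-Bayes bound, in which the posterior is unrestricted and a trade-off parameter is optimized. Loh and Wainwright [7] control all stationary points of non-convex regularized estimators under restricted strong convexity. Our upper bounds need no such condition on the data. We use the classical representation of the Laplace law as a Gaussian scale mixture [1], which has been applied to weighted sums in [3, 4].

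## 2 Problem Setting

Let $(x_i,y_i)$, $i=1,\dots,m$, be examples with $x_i\in\mathbb R^d\setminus\{0\}$ and $y_i=\pm1$. Put $a_i=y_ix_i/\|x_i\|$, where $\|\cdot\|$ is the Euclidean norm. Let $\zeta\in\mathbb R^d$ have independent coordinates with density $\frac12e^{-|t|}$. The prior is the law of $\sigma_P\zeta$, and the posterior is the law of $\sigma\sigma_P(\mu+\zeta)$.

For a unit vector $a$, let $f_a$ be the density of $a\cdot\zeta$, and let $\ell_a(z)=\int_z^\infty f_a$. A classifier drawn from the posterior errs on example $i$ with probability $\ell_{a_i}(a_i\cdot\mu)$. We call $a_i\cdot\mu$ the margin. The density $f_a$ is continuous, even, and decreasing on $[0,\infty)$, so $\ell_a$ is convex there. Following [8], we consider two problems.

* In the **exact problem**, the loss is $\ell_a$ and the domain is $\mathcal D=\{\mu:a_i\cdot\mu\ge0\text{ for all }i\}$.
* In the **extended problem**, $\ell_a(z)$ is replaced by $\frac12-f_a(0)z$ for $z<0$, and $\mathcal D=\mathbb R^d$. This is the problem addressed by the RobuCoP algorithm of [8].

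In both, $\mathcal D$ is a closed convex cone, and
$$L(\mu)=c\sum_{i=1}^m\ell_{a_i}(a_i\cdot\mu),\qquad c>0,$$
is non-negative, continuously differentiable and convex on $\mathcal D$. Define
$$h(t)=|t|+e^{-|t|},\qquad S(\mu)=\sum_{k=1}^dh(\mu_k).$$
The Kullback–Leibler divergence of the posterior from the prior is $\sigma S(\mu)-d\log(e\sigma)$ [8, Lemma 2]. The objective is
$$\mathcal F(\mu,\sigma)=\sigma S(\mu)-d\log(e\sigma)+L(\mu).$$
Its minimum over $\sigma$ is attained at $\sigma(\mu)=d/S(\mu)\le1$, and equals
$$\Phi(\mu)=R(\mu)+L(\mu),\qquad R(\mu)=d\log\frac{S(\mu)}d .$$

A point $\mu\in\mathcal D$ is *stationary* if $\nabla\Phi(\mu)\cdot(\nu-\mu)\ge0$ for all $\nu\in\mathcal D$. Since $\nabla\Phi=\sigma(\mu)\nabla S+\nabla L$, the stationary points are exactly the fixed points of alternating minimization of $\mathcal F$. They include all local minimizers. The function $\Phi$ is coercive, so it has a global minimizer, and we write
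$$\operatorname{gap}(\mu)=\Phi(\mu)-\min_{\mathcal D}\Phi .$$
Throughout,
$$n=cm,\qquad \kappa=(2\pi e)^{-1/2},\qquad N=\kappa n .$$

## 3 Convexity Analysis

Define
$$\mathcal O=\Big\{\mu:\sum_{k=1}^d\big(e^{|\mu_k|}-|\mu_k|\big)\le2d\Big\},\qquad \rho^*=\max_{t\ge0}\frac{1-(2+t)e^{-t}}{(t+e^{-t})^2}.$$

**Theorem 1** *We have $\frac1{10}<\rho^*\le\frac18$. For every $d\ge1$, the following hold in both problems.*

*(a) $\nabla^2R(\mu)\succeq0$ if and only if $\mu\in\mathcal O$. The objective $\Phi$ is strictly convex on $\mathcal O\cap\mathcal D$.*

*(b) $\Phi+\frac\rho2\|\mu\|^2$ is convex on $\mathcal D$ for every $\rho\ge\rho^*$.*

*(c) For each $\mu\notin\mathcal O$ there are a sample and $c>0$ such that $\mu$ is interior to $\mathcal D$ and $\Phi$ is convex on no neighborhood of $\mu$. For each $\rho<\rho^*$ there are a sample and $c>0$ such that $\Phi+\frac\rho2\|\mu\|^2$ is not convex on $\mathcal D$.*

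The proof is in Appendix A. Numerically $\rho^*\approx0.1008$, compared with the value $1$ in [8]. The largest centered, axis-parallel cube in $\mathcal O$ has half-side $a$ with $e^a-a=2$. This is the constant $1.146$ found there.

## 4 Bounds for All Stationary Points

By Theorem 1(c), convexity alone cannot take us beyond $\mathcal O$. We therefore use finer properties of the loss. Let $g(z)=(4\pi)^{-1/2}e^{-z^2/4}$ be the centered normal density with variance $2$.

**Lemma 2** *Let $a$ be a unit vector and $f=f_a$.*

*(a) $zf(z)\le\kappa=\sqrt2\,g(\sqrt2)$ for all $z$.*

*(b) For all $z,z'\ge0$,*
$$|z'f(z')-zf(z)|^3\le\tfrac1\pi\,(z'-z)\big(f(z)-f(z')\big).$$

*(c) For $\|a\|_\infty^2\le\frac12$, the density $f_a$ is twice continuously differentiable and $f_a(z)$ is jointly continuous in $(a,z)$. As $\|a\|_\infty\to0$, the functions $f_a,f_a',f_a''$ converge to $g,g',g''$, uniformly in $z$ and in the dimension.*

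Because $\mathcal D$ is a cone, the radial derivative of $\Phi$ vanishes at a stationary point. To state what this implies, put
$$b(t)=th'(t)=|t|(1-e^{-|t|}),\qquad \psi(t)=h(t)-b(t)=(1+|t|)e^{-|t|},$$
$$\Psi(\mu)=\sum_k\psi(\mu_k),\qquad B(\mu)=-\mu\cdot\nabla L(\mu).$$

**Lemma 3** *In both problems, a stationary point $\mu$ with $\sigma=\sigma(\mu)$ satisfies*
$$\sigma\sum_kb(\mu_k)=d-\sigma\Psi(\mu)=B(\mu)\le N.\tag{1}$$
*In particular, $\sigma\ge1-N/d$ and $\Psi(\mu)\ge d-N$.*

The lemmas are proved in Appendices B and C. They lead to our main upper bound, which is proved in Appendix D.

**Theorem 4** *The following hold for every sample and every $c>0$.*

*(a) In both problems, $\Phi$ has exactly one stationary point if*
$$N\le\frac{d\log(d+1)}{d+\log(d+1)} .$$

*(b) In both problems, if $N<d$, every stationary point satisfies*
$$\operatorname{gap}(\mu)\le\frac{N^2}{d-N}.$$

*(c) In the exact problem, if $N<d$, every stationary point also satisfies*
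$$\operatorname{gap}(\mu)\le\frac{625\,N^4}{d^2(d-N)}.$$

For example, when $cm=o(d^{3/4})$, all stationary points of the exact problem are within $o(1)$ of the optimum, whether or not they lie in $\mathcal O$.

## 5 Matching Lower Bounds

The local minimizers below classify every example with positive margin. They are therefore also local minimizers of the objective with the exact loss and no constraints.

**Theorem 5** *For every $\varepsilon\in(0,1)$ there are $d_0$ and $C_\varepsilon>0$ such that the following hold whenever $d\ge d_0$, $m$ is even and $0<c\le1$.*

*(a) If $(1+\varepsilon)\log d\le N\le d$, there are a sample of size $m$ and a point $\mu$ with positive margins that is a local minimizer in both problems. Its gap is at least $C_\varepsilon N^4/d^3$ in the exact problem and at least $C_\varepsilon N^2/d$ in the extended problem.*

*(b) If $N\ge(1+\varepsilon)d$, then for every $H>0$ there are a sample of size $m$ and a point with positive margins that, in both problems, is a local minimizer with gap greater than $H$.*

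The proof is in Appendix E. The two rates differ because, in our construction, the curvature of the exact loss grows linearly with the margin near zero, while the extended loss has no curvature at negative margins.

## 6 Conclusion

We found the exact convexity region and the exact weak-convexity constant of the Laplace regularizer with its scale optimized out. In the worst case, suboptimal local minima first appear at $cm\sim\sqrt{2\pi e}\,\log d$, and they become arbitrarily bad at $cm\sim\sqrt{2\pi e}\,d$. The lower bounds assert that such minima exist. Which stationary point an algorithm reaches from a given initialization is a separate question.

## A Proof of Theorem 1

**Proof:** The function $h$ is twice continuously differentiable. With $q_k=h''(\mu_k)=e^{-|\mu_k|}$ and $v_k=h'(\mu_k)=\operatorname{sign}(\mu_k)(1-q_k)$,
$$\nabla^2R=\sigma(\mu)\Big[\operatorname{diag}(q)-\frac{vv^\top}{S}\Big].\tag{2}$$
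We use the Schur complement criterion [6]: for a positive diagonal matrix $D$ and a vector $w$, we have $D-ww^\top\succeq0$ if and only if $w^\top D^{-1}w\le1$. Strict inequality corresponds to positive definiteness.

*Part (a).* We have
$$\sum_k\frac{v_k^2}{q_k}-S=\sum_k\big(e^{|\mu_k|}-|\mu_k|-2\big).$$
By the criterion, $\nabla^2R\succeq0$ exactly when this sum is non-positive, that is, on $\mathcal O$. The sum is strictly convex in $\mu$, so it is negative on the open segment between two distinct points of $\mathcal O$. There $\nabla^2R\succ0$. Hence $R$ is strictly convex on $\mathcal O$, and we may add the convex function $L$.

*Part (b).* Taking $t=2$ in the definition of $\rho^*$ gives $\rho^*>0.1$. Fix $\rho\ge\rho^*$ and $\mu$, and put $s=S(\mu)/d\ge1$ and $r=\rho s$. For $y\ge1$, let $t\ge0$ solve $h(t)=y$, put $q(y)=e^{-t}$, and define
$$G(y)=\frac{(1-q(y))^2}{q(y)+r}-y+1 .$$
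By (2) and the criterion, $\nabla^2R+\rho I\succeq0$ is equivalent to
$$\frac1d\sum_kG(h(\mu_k))\le1.\tag{3}$$
Note that the numbers $h(\mu_k)$ have mean $s$.

We have $G(1)=0$. Differentiating with $dy/dt=1-q$ gives
$$G'(y)=\frac{q-r^2}{(q+r)^2},\qquad q=q(y).$$
The derivative of the right side in $q$ is $(r+2r^2-q)/(q+r)^3$. Consequently $G'\le1/(4r(1+r))$. Also, $G$ is convex on $[1,y_0]$ and concave on $[y_0,\infty)$, where $q(y_0)=\min\{1,r+2r^2\}$.

Suppose first that $s\le1.9$. Then $s-1\le0.4s+0.04s^2\le4r(1+r)$. The bound on $G'$ gives
$$\frac1d\sum_kG(h(\mu_k))\le\frac{s-1}{4r(1+r)}\le1 .\tag{4}$$

Suppose now that $s>1.9$. Write $s=h(t)$ and $q=q(s)$. Since $h(-\log0.18)<1.9$, we have $q<0.18<r$, and so $s>y_0$. We claim that
$$G(s)\le1\qquad\text{and}\qquad(s-1)G'(s)\le1.\tag{5}$$
The first inequality rearranges to $1-(2+t)e^{-t}\le\rho h(t)^2$, which holds because $\rho\ge\rho^*$. The second rearranges to $q+2r+sr^2/q-s+1\ge0$. Using $r\ge s/10$, we bound the left side from below by
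$$q+\frac{s^3}{100q}+1-0.8s\ \ge\ 1.18+\frac{s^3}{18}-0.8s\ \ge\ 1.18-\frac8{15}\sqrt{4.8}\ >\ 0 .$$
Here we used that $q+s^3/(100q)$ decreases on $0<q\le0.18$, and then minimized over $s>0$. This proves (5).

Consider the affine function $\Lambda(y)=1+G'(s)(y-s)$. By concavity and $G(s)\le1$, it dominates $G$ on $[y_0,\infty)$. By (5), $\Lambda(1)\ge0=G(1)$, so by convexity it also dominates $G$ on $[1,y_0]$. The left side of (3) is therefore at most $\Lambda(s)=1$. Thus $R+\frac\rho2\|\mu\|^2$ is convex on $\mathbb R^d$, and adding $L$ proves (b).

*Part (c).* At $\mu=(t,\dots,t)$ with $t>0$, the vector $(1,\dots,1)$ is an eigenvector of (2) with eigenvalue
$$(\log h)''(t)=-\frac{1-(2+t)e^{-t}}{h(t)^2}.$$
So for $\rho<\rho^*$, the matrix $\nabla^2R+\rho I$ has a negative eigenvalue at some $\mu\ne0$. By (a), $\nabla^2R$ has one at every $\mu\notin\mathcal O$. In either case take the single example $a_1=\mu/\|\mu\|$. Its margin at $\mu$ is positive, and its loss is twice continuously differentiable at positive margins, by the representation (6) below. The negative eigenvalue therefore persists when $c$ is small.

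Finally, for $\rho=1/8$ the inequality $s-1\le4r(1+r)$ reads $(s/4-1)^2\ge0$. So (4) holds for every $s$, and $\nabla^2R+\frac18I\succeq0$ everywhere. The eigenvalue above then gives $\rho^*\le1/8$. ■

## B Proof of Lemma 2

**Proof:** Let $\varphi$ be the standard normal density and $\varphi_w(z)=\varphi(z/w)/w$. Let $E_1,\dots,E_d$ be independent exponential variables with mean one, and put $W^2=2\sum_ka_k^2E_k$. The characteristic function of $a\cdot\zeta$ is
$$\chi_a(\xi)=\prod_k(1+a_k^2\xi^2)^{-1}=\mathrm E\,e^{-W^2\xi^2/2}.$$
Therefore
$$f_a(z)=\mathrm E\,\varphi_W(z).\tag{6}$$
Part (a) follows, since $z\varphi_w(z)\le\max_uu\varphi(u)=\kappa$.

We prove (b) first for $\varphi$. Let $0\le z<z'$, $\delta=z'-z$ and $p=\varphi(z)-\varphi(z')$. Then
$$z'\varphi(z')-z\varphi(z)=\delta\varphi(z')-zp$$
is a difference of non-negative terms, so it suffices to bound each term. From $p=\varphi(z')(e^{(z'^2-z^2)/2}-1)\ge\varphi(z')\delta^2/2$ we get
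$$(\delta\varphi(z'))^3\le2\varphi(z')^2\,\delta p\le\delta p/\pi .$$
Next, $p\le\varphi(z)$ and $p\le\delta\max|\varphi'|=\kappa\delta$. Since $z^3\varphi(z)\le3^{3/2}\varphi(\sqrt3)<\frac12$,
$$(zp)^3\le z^3\varphi(z)\,\kappa\,\delta p\le\delta p/\pi .$$
This proves (b) for $\varphi$, and by rescaling for every $\varphi_w$. The left side of (b) is convex in $f$ and the right side is linear in $f$. Jensen's inequality and (6) give (b) for $f_a$.

For (c), suppose that $a_k^2\le\frac12$ for all $k$. Concavity of the logarithm gives $\log(1+a_k^2\xi^2)\ge2a_k^2\log(1+\xi^2/2)$, and so $\chi_a(\xi)\le(1+\xi^2/2)^{-2}$. Thus $(1+\xi^2)\chi_a(\xi)$ has an integrable majorant independent of $a$ and $d$. Moreover,
$$0\le\xi^2+\log\chi_a(\xi)\le\tfrac12\xi^4\|a\|_\infty^2 .$$
Since $e^{-\xi^2}$ is the characteristic function of $g$, all claims follow from Fourier inversion and dominated convergence. ■

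## C Proof of Lemma 3

**Proof:** Testing stationarity with $\nu=0$ and $\nu=2\mu$ gives $\mu\cdot\nabla\Phi(\mu)=0$, that is, $\sigma\sum_kb(\mu_k)=B(\mu)$. Since $b=h-\psi$ and $\sigma S=d$, the left side equals $d-\sigma\Psi(\mu)$. With $z_i=a_i\cdot\mu$, Lemma 2(a) gives in both problems
$$B(\mu)=c\sum_iz_if_{a_i}(\max\{z_i,0\})\le N .$$
Hence $\sigma\Psi\ge d-N$. The remaining claims follow from $\Psi\le d$ and $\sigma\le1$. ■

## D Proof of Theorem 4

**Proof:** *Part (a).* Let $\mu$ be stationary. The assumption implies $N<d$, and Lemma 3 gives
$$\sum_kb(\mu_k)\le\frac N{1-N/d}\le\log(d+1).$$
For $t\ge0$ we have $e^{b(t)}=e^te^{-te^{-t}}\ge e^t-t$. The function $u\mapsto e^u-1$ is superadditive on $[0,\infty)$, so
$$\sum_k\big(e^{|\mu_k|}-|\mu_k|-1\big)\le\sum_k\big(e^{b(\mu_k)}-1\big)\le e^{\sum_kb(\mu_k)}-1\le d .$$
Thus all stationary points lie in $\mathcal O\cap\mathcal D$. By Theorem 1(a) there is only one.

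*Part (b).* A global minimizer is stationary, so it suffices to compare two stationary points $\mu,\nu$. Label them so that $\sigma=\sigma(\mu)\ge\tau=\sigma(\nu)$. Put
$$\Delta=S(\nu)-S(\mu)\ge0,\qquad E=(\sigma-\tau)\Delta=\frac{d(\sigma-\tau)^2}{\sigma\tau}.$$
For a differentiable convex function $U$, write $D_U(\nu,\mu)=U(\nu)-U(\mu)-\nabla U(\mu)\cdot(\nu-\mu)\ge0$. Stationarity of $\mu$ and of $\nu$ gives
$$\begin{aligned}\sigma D_S(\nu,\mu)+D_L(\nu,\mu)&\le\sigma\Delta+L(\nu)-L(\mu),\\ \tau D_S(\mu,\nu)+D_L(\mu,\nu)&\le-\tau\Delta+L(\mu)-L(\nu).\end{aligned}\tag{7}$$
Hence $L(\mu)-L(\nu)\in[\tau\Delta,\sigma\Delta]$. By concavity of the logarithm, $R(\nu)-R(\mu)$ lies in the same interval. Therefore
$$|\Phi(\mu)-\Phi(\nu)|\le E.\tag{8}$$
By Lemma 3, $\tau/\sigma\in[1-N/d,1]$, and so
$$E=d\Big(\frac\tau\sigma+\frac\sigma\tau-2\Big)\le\frac{N^2}{d-N}.$$

*Part (c).* Put $x=N/d$. If $x\ge1/25$, the claim follows from (b). Assume that $x<1/25$, and keep the notation above. Define
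$$J_U=D_U(\nu,\mu)+D_U(\mu,\nu)=(\nabla U(\nu)-\nabla U(\mu))\cdot(\nu-\mu).$$
Adding the inequalities in (7) gives
$$\tau J_S+J_L\le E.\tag{9}$$
Subtracting the identities (1) at the two points gives
$$(\sigma-\tau)\Psi(\mu)=\big[B(\nu)-B(\mu)\big]+\tau\big[\Psi(\nu)-\Psi(\mu)\big].\tag{10}$$
We bound the two terms on the right using (9).

The margins $z_i=a_i\cdot\mu$ and $z_i'=a_i\cdot\nu$ are non-negative. Put $j_i=(z_i'-z_i)(f_{a_i}(z_i)-f_{a_i}(z_i'))$, so that $J_L=c\sum_ij_i$. By Lemma 2(b) and Hölder's inequality,
$$|B(\nu)-B(\mu)|\le c\sum_i(j_i/\pi)^{1/3}\le(n^2J_L/\pi)^{1/3}\le(2eN^2E)^{1/3}.\tag{11}$$

Let $I_k$ be the interval with endpoints $\mu_k$ and $\nu_k$. Then $J_S=\sum_k|I_k|\int_{I_k}h''$. We have $\psi'(t)=-th''(t)$. For $t\in I_k$ we also have $t^2h''(t)\le b(t)\le b(\mu_k)+b(\nu_k)$, since $b$ increases with $|t|$. By the Cauchy–Schwarz inequality,
$$|\psi(\nu_k)-\psi(\mu_k)|^2\le\int_{I_k}h''\int_{I_k}t^2h''\le\big(b(\mu_k)+b(\nu_k)\big)\,|I_k|\int_{I_k}h''.$$
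By (1), $\sum_k(b(\mu_k)+b(\nu_k))\le2N/\tau$. Applying Cauchy–Schwarz again, now to the sum over $k$, gives
$$\tau|\Psi(\nu)-\Psi(\mu)|\le\sqrt{2N\tau J_S}\le\sqrt{2NE}.\tag{12}$$

Since $\sigma-\tau=\sqrt{\sigma\tau E/d}$, Lemma 3 shows that the left side of (10) is at least $(1-x)^2\sqrt{dE}$. Combining (10)–(12),
$$\big[(1-x)^2-\sqrt{2x}\,\big]\sqrt{dE}\le(2eN^2E)^{1/3}.$$
The bracket exceeds $0.63$ for $x<1/25$. Taking sixth powers gives
$$E\le\frac{4e^2}{0.63^6}\,\frac{N^4}{d^3}\le625\,\frac{N^4}{d^3},$$
and (8) finishes the proof. ■

## E Proof of Theorem 5

**Proof:** Every unit vector is the vector $a_i$ of some example, so we specify the $a_i$ directly. All $o(1)$ terms refer to $d\to\infty$ with $\varepsilon$ fixed, uniformly over the permitted $m$ and $c$. Inequalities are asserted for sufficiently large $d$.

Both samples consist of pairs $(p,w)$, $(p,-w)$, for a fixed split of the coordinates into two blocks. If $(\mu',\mu'')\in\mathcal D$, then $(\mu',-\mu'')\in\mathcal D$, and $L$ takes the same value at these two points. By convexity, $(\mu',0)\in\mathcal D$ and $L(\mu',0)\le L(\mu',\mu'')$. Also $R(\mu',0)\le R(\mu',\mu'')$. Hence a local minimizer of $\mu'\mapsto\Phi(\mu',0)$ gives a local minimizer of $\Phi$.

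*Part (a).* We fix the point first and then choose the examples to make it stationary.

*Step 1: the point and the sample.* Put
$$\eta=\varepsilon/10,\qquad M=\min\{N,d/10\},\qquad t_0=\eta M,\qquad u_0=(1-3\eta)M .$$
Then $M\ge(1+\varepsilon)\log d$ and $M\ge N/10$. The point is $\mu=(t_0,u_0,0,\dots,0)$. Since $S(\mu)\le d+M$, its scale $\sigma=\sigma(\mu)$ lies in $[10/11,1]$.

Let $n_2=2c\lceil\eta M/(2c)\rceil$ and $n_1=n-n_2$. Then $n_2\in[\eta M,\eta M+2]$ and $n_1\ge(1-\eta)n$, and both $n_1/c$ and $n_2/c$ are even integers. With $g_0=g(0)$, define
$$\beta_0=\frac\sigma{n_2g_0},\qquad s_0=\frac{5\sigma}{2d\beta_0^2}=\frac{5g_0^2n_2^2}{2\sigma d},\qquad\lambda=\frac{u_0-s_0}{t_0}.$$
From $n_2/d\le0.01+o(1)$ we obtain
$$\beta_0s_0\le0.008,\qquad s_0\le\eta M/100,\qquad0<\lambda\le1/\eta .$$

Let $w=(d-2)^{-1/2}(1,\dots,1)\in\mathbb R^{d-2}$. The sample consists of $n_1/(2c)$ and $n_2/(2c)$ copies, respectively, of the pairs
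$$\big(\gamma,\,0,\,\pm\sqrt{1-\gamma^2}\,w\big)\qquad\text{and}\qquad\big(-\lambda\beta,\,\beta,\,\pm\sqrt{1-(1+\lambda^2)\beta^2}\,w\big).$$
The parameters $\gamma\in[\sqrt2/t_0,6/t_0]$ and $\beta\in[0.99\beta_0,1.01\beta_0]$ are chosen in Step 2.

Write $f_1,\ell_1$ and $f_2,\ell_2$ for the densities and losses of the two types. The first type depends on $\gamma$ and the second on $\beta$. All coordinates of these vectors are $o(1)$, so Lemma 2(c) applies uniformly over the parameter ranges. As $g''(z)=(z^2/4-1/2)g(z)$ and $f_2'(0)=0$, it gives
$$\frac{f_2(z)}{g_0}\in[0.999,1.001],\qquad\frac{-f_2'(z)}{g_0z/2}\in[0.999,1.001]\qquad(0<z\le0.01).\tag{13}$$

We use the coordinates $(t,s)\mapsto(t,\lambda t+s,0,\dots,0)$. In them the objective is
$$P(t,s)=R(t,\lambda t+s,0,\dots,0)+n_1\ell_1(\gamma t)+n_2\ell_2(\beta s).$$
The point $\mu$ corresponds to $(t_0,s_0)$, and its margins $\gamma t_0$ and $\beta s_0$ are positive.

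*Step 2: stationarity.* The equation $\partial_sP(t_0,s_0)=0$ reads
$$n_2\beta f_2(\beta s_0)=\sigma h'(u_0).$$
The right side is $(1-o(1))\sigma$. By (13), the left side is below $0.992\sigma$ at $\beta=0.99\beta_0$ and above $\sigma$ at $\beta=1.01\beta_0$. It is continuous in $\beta$ by Lemma 2(c), so we can fix a solution $\beta$.

Put $T=t_0h'(t_0)+(u_0-s_0)h'(u_0)$. With $z=\gamma t_0$, the equation $\partial_tP(t_0,s_0)=0$ reads
$$n_1zf_1(z)=\sigma T.\tag{14}$$
The right side satisfies
$$0.01\,n\le M/2\le\sigma T\le(1-2\eta)M .$$
At $z=\sqrt2$, the left side of (14) is at least $(1-\eta-o(1))N>\sigma T$. At $z=6$, it is at most $(6g(6)+o(1))n<0.001\,n$. By continuity we can fix $\gamma$ so that (14) holds with $z\in[\sqrt2,6]$.

*Step 3: local minimality.* The second derivative of $n_1\ell_1(\gamma t)$ at $t_0$ is $A_1=-n_1\gamma^2f_1'(z)$. By (14) and Lemma 2(c),
$$A_1=\frac{\sigma T}{t_0^2}\cdot\frac{-zf_1'(z)}{f_1(z)}=\frac{\sigma T}{t_0^2}\Big(\frac{z^2}2+o(1)\Big)\ge(1-o(1))\frac{\sigma T}{t_0^2}.$$
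Let $A_2(s)$ be the second derivative of $n_2\ell_2(\beta s)$. We have $n_2\beta_0^3g_0s_0/2=5\sigma^2/(4d)$. So (13) and the range of $\beta$ give
$$1.2\,\frac{\sigma^2}d\,\frac s{s_0}\le A_2(s)\le1.3\,\frac{\sigma^2}d\,\frac s{s_0}\qquad(0\le s\le s_0).\tag{15}$$
Dropping the positive diagonal term in (2), we get
$$\nabla^2P(t_0,s_0)\succeq\operatorname{diag}\big(A_1,A_2(s_0)\big)-\frac{\sigma^2}d\,\xi\xi^\top,\qquad\xi=\big(T/t_0,\ h'(u_0)\big).$$
The right side is positive definite by the criterion in Appendix A, because
$$\frac{\sigma^2}d\Big(\frac{T^2}{t_0^2A_1}+\frac{h'(u_0)^2}{A_2(s_0)}\Big)\le(1+o(1))\frac{\sigma T}d+\frac1{1.2}\le\frac1{10}+\frac56+o(1)<1 .$$
Thus $\mu$ is a local minimizer in both problems.

*Step 4: a better point.* Let $s\in[s_0-\eta M,s_0]$ and $u=\lambda t_0+s$. Then $(1-4\eta)M\le u\le u_0$. Since $(1-4\eta)(1+\varepsilon)>1$, we have $e^{-u}=o(1/d)$. The scale $\sigma'$ at $(t_0,u,0,\dots,0)$ lies in $[\sigma,1]$. By (2),
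$$\partial_s^2P(t_0,s)=\sigma'e^{-u}-\frac{\sigma'^2h'(u)^2}d+A_2(s)\le-0.95\,\frac{\sigma^2}d+A_2(s).\tag{16}$$
Since $\partial_sP(t_0,s_0)=0$, Taylor's formula gives, for every feasible $s_1<s_0$,
$$P(t_0,s_1)-P(t_0,s_0)=\int_{s_1}^{s_0}(s-s_1)\,\partial_s^2P(t_0,s)\,ds.\tag{17}$$

In the exact problem take $s_1=0$, which is feasible. By (15)–(17),
$$\operatorname{gap}(\mu)\ge\Big(\frac{0.95}2-\frac{1.3}3\Big)\frac{\sigma^2s_0^2}d\ge0.04\,\frac{\sigma^2s_0^2}d=\frac{g_0^4\,n_2^4}{4d^3}.$$

In the extended problem, $A_2(s)=0$ for $s<0$, and $\ell_2$ is twice continuously differentiable because $f_2'(0)=0$. Take $s_1=s_0-\eta M$. Then (15)–(17) give
$$\operatorname{gap}(\mu)\ge\frac{\sigma^2}d\Big(\frac{0.95}2(\eta M)^2-\frac{1.3}2\,\eta M\,s_0\Big)\ge0.4\,\frac{\sigma^2(\eta M)^2}d .$$
Since $n_2\ge\eta M\ge\varepsilon N/100$ and $\sigma\ge10/11$, both bounds have the required form.

*Part (b).* Let $w=(d-1)^{-1/2}(1,\dots,1)\in\mathbb R^{d-1}$ and $0<\gamma\le d^{-1/2}$. Take $m/2$ copies of the pair $(\gamma,\pm\sqrt{1-\gamma^2}\,w)$, with density $f$ and loss $\ell$. For $t>0$ put
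$$P(t)=\Phi(t,0,\dots,0)=d\log\frac{d-1+h(t)}d+n\,\ell(\gamma t).$$
At $t_1=\sqrt2/\gamma$, Lemma 2 gives, uniformly in $\gamma$,
$$t_1P'(t_1)=\frac{d\,b(t_1)}{d-1+h(t_1)}-n\sqrt2f(\sqrt2)\le d-(1-o(1))N<0 .$$
Since $P(t)\to\infty$ as $t\to\infty$, its minimum over $[t_1,\infty)$ is attained at some $t_2>t_1$. So $(t_2,0,\dots,0)$ is a local minimizer in both problems, and its margins are positive. Its value is at least $d\log(\sqrt2/(\gamma d))$, whereas $\min_{\mathcal D}\Phi\le\Phi(0)=n/2$. Its gap therefore exceeds $H$ once $\gamma$ is small enough. ■
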